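# A Planarity Proof of Boundary Injectivity in Discrete Conformal Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuo, Lin, Yueh, and Yau studied disk parameterizations obtained by minimizing the discrete Dirichlet energy minus $\beta$ times the image area. Under an additional assumption on the boundary matrix, their main results state that nontrivial local minimizers have distinct boundary angles and that such minimizers exist when $\beta$ exceeds a threshold. We give a short proof of both results without that assumption. As in their work, the mesh is a triangulated disk with positive edge weights, so that its Laplacian is an M-matrix. If two boundary vertices coincided at a nontrivial local minimizer, the maximum principle would produce two disjoint paths that have to cross. We do not decide whether the threshold lies below the conformal value $\beta=1$.

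**Key words.** disk parameterization, conformal energy, discrete maximum principle, planar graph

**AMS subject classifications.** 05C10, 15B48, 52C26, 65D18

## 1. Introduction.

A disk conformal parameterization flattens a simply connected surface onto the unit disk without changing angles. It is useful in texture mapping, remeshing, and registration only if it is one-to-one. A variational method for computing it should therefore come with a guarantee that minimization does not merge vertices.

Numerical approaches include angle-based flattening [12], least squares conformal maps [9], and compositions of quasi-conformal maps [1]; see [4, 5] for surveys. Yueh et al. [15] minimized the conformal energy with the boundary constrained to the unit circle. Kuo et al. [8] then reduced the problem to the boundary angles and analyzed the resulting conformal energy minimization (CEM) problem. Later, Tan and Zhang [13] added an area penalty to counter collapse and folding. For a *prescribed* boundary polygon, injectivity of the harmonic extension was established by Tutte [14] and Floater [3] in the convex case. Kovalsky et al. [7] treated nonconvex polygons through a condition on the boundary forces.

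In the CEM problem the boundary polygon is unknown, and the difficulty is to keep its vertices apart. This is the subject of the main results of Kuo et al. [8, Theorems 5.5 and 5.6]. Their proof, the only one known to us, uses a three-part hypothesis [8, Assumption 5.3] and a case analysis of perturbations of two angles at a time.

In this paper, we replace both by the planarity of the mesh. For a triangulated disk with positive edge weights, which is the setting of [8], we prove the following.

- For every area weight $\beta\ge0$, every nontrivial local minimizer has distinct angles (Theorem 4.2).
- Such a minimizer exists for every $\beta>\hat\beta$. The number $\hat\beta$ is strictly smaller than the value $\beta_0$ at which constant maps cease to be global minimizers (Theorem 4.3).

For completeness, Theorem 3.1 also verifies that the gradients tend to zero in the line-search method of [8], provided that its trial steps are taken positive. That argument is classical.

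Our tool, following the sign of a harmonic function along paths that cannot cross, is also classical. It appears in proofs of Tutte's theorem [3, 14] and behind the alternating property of Dirichlet-to-Neumann maps, for which see Curtis, Mooers, and Morrow [2] and Ingerman and Morrow [6]. Our contribution is the observation that the optimality conditions at a collision give exactly the sign pattern that planarity forbids. The barrier step in Theorem 4.3 follows the idea of [8]. No result of these papers is used in the proofs of our theorems.

Bold letters denote vectors, $\mathbf 1$ is the vector of ones, and $\sin$ and $\cos$ act entrywise. The sets $\mathtt I$ and $\mathtt B$ index the interior and boundary vertices, and $v\sim w$ means that $v$ and $w$ are adjacent. Statement numbers from [8] refer to its preprint version.

Section 2 sets up the problem, and Section 3 treats the line search. Section 4, which is independent of Section 3, proves the main results. Section 5 compares the two proofs, and Section 6 concludes.

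## 2. Conformal energy and its discrete version.

The conformal energy of a map from a surface to the plane is its Dirichlet energy minus the area of its image [11]. For an orientation-preserving diffeomorphism, it is nonnegative and vanishes exactly when the map is conformal. We recall the discretization used in [8].

Let $\mathcal M$ be a triangulated closed disk with boundary vertices $\mathtt B=\{1,\dots,n\}$ in cyclic order, where $n\ge3$. Each edge has a weight $c_{vw}=c_{wv}$, and the Laplacian is

$$(L\mathbf u)_v=\sum_{w\sim v}c_{vw}(u_v-u_w).$$

Except in Remark 4.4, we assume

$$c_{vw}>0\quad\text{for every edge of }\mathcal M. \tag{2.1}$$

This is the standing sign condition of [8, (3.3)], which makes $L$ an irreducible M-matrix. For cotangent weights, it means that interior edges are strictly Delaunay and that the angles opposite boundary edges are acute.

Since $\mathbf u^\top L\mathbf u=\sum_{\text{edges}}c_{vw}(u_v-u_w)^2$ vanishes only for constant $\mathbf u$, the block $L_{\mathtt I,\mathtt I}$ is positive definite. Hence every $\mathbf g\in\mathbb R^n$ has a unique *harmonic extension* $\mathbf u$, defined by $\mathbf u_{\mathtt B}=\mathbf g$ and $(L\mathbf u)_{\mathtt I}=\mathbf 0$. The Schur complement

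$$A=L_{\mathtt B,\mathtt B}-L_{\mathtt I,\mathtt B}^\top L_{\mathtt I,\mathtt I}^{-1}L_{\mathtt I,\mathtt B}$$

satisfies $A\mathbf g=(L\mathbf u)_{\mathtt B}$ and $\mathbf g^\top A\mathbf g=\mathbf u^\top L\mathbf u$. Thus $A$ is symmetric and positive semidefinite, with kernel $\operatorname{span}\{\mathbf 1\}$. Moreover,

$$(A\mathbf g)_j=-\sum_{v\sim j}c_{jv}u_v\qquad\text{whenever }g_j=0. \tag{2.2}$$

Place boundary vertex $j$ at $z_j=e^{\mathrm i\theta_j}$, and put $\mathbf p=\cos\boldsymbol\theta$ and $\mathbf q=\sin\boldsymbol\theta$. The *gaps* are $x_j=\theta_{j+1}-\theta_j$, where $\theta_{n+1}=\theta_1+2\pi$ and $x_0=x_n$. The Dirichlet energy of the harmonic extension and the area of the boundary polygon are

$$D(\boldsymbol\theta)=\tfrac12\left(\mathbf p^\top A\mathbf p+\mathbf q^\top A\mathbf q\right)=-\sum_{i<j}A_{ij}\bigl(1-\cos(\theta_j-\theta_i)\bigr),\qquad S(\boldsymbol\theta)=\tfrac12\sum_{j=1}^n\sin x_j. \tag{2.3}$$

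For $\beta\ge0$, the CEM problem [8, (5.2)] is to minimize

$$E_C(\boldsymbol\theta;\beta)=D(\boldsymbol\theta)-\beta S(\boldsymbol\theta)\quad\text{on}\quad K=\{\boldsymbol\theta\mid 0=\theta_1\le\theta_2\le\dots\le\theta_n\le2\pi\}. \tag{2.4}$$

The discrete conformal energy is the case $\beta=1$. Differentiating (2.3) gives

$$\frac{\partial E_C}{\partial\theta_j}=\bigl(A\sin(\boldsymbol\theta-\theta_j\mathbf 1)\bigr)_j+\frac\beta2(\cos x_j-\cos x_{j-1}). \tag{2.5}$$

The energy depends only on the gaps, which range over the simplex $x_j\ge0$, $\sum_jx_j=2\pi$. We may therefore start the numbering at any boundary vertex, renumbering the rows and columns of $A$ accordingly. We may also vary any angle, including $\theta_1$, as long as the gaps stay nonnegative.

A point of $K$ has *distinct angles* if all its gaps are positive. It is *trivial* if all the $z_j$ coincide. Equivalently, one gap equals $2\pi$, or $D(\boldsymbol\theta)=0$. Angles are thus compared modulo $2\pi$, as in the proof of [8, Lemma 5.1]; for example, $(0,\dots,0,2\pi)$ is trivial.

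## 3. The line search and its convergence.

In this section, write $E=E_C(\cdot\,;1)$, regarded as a function on $\mathbb R^n$. It is a trigonometric polynomial, so it is bounded, and its Hessian has norm at most some $\Lambda>0$. Fix $0<\gamma_1<\gamma_2<1$ and $0<\rho<1$.

At a nonstationary iterate $\boldsymbol\theta^{(k)}$, put $\mathbf d=-\nabla E(\boldsymbol\theta^{(k)})$ and $\phi(\alpha)=E(\boldsymbol\theta^{(k)}+\alpha\mathbf d)$. The bounded function $\phi$ lies below the line $\phi(0)-\gamma_1\alpha\|\mathbf d\|^2$ for small $\alpha>0$, so it meets that line at a first point $\alpha'>0$.

The method of [8, Algorithm 4.1] starts from the trial step $\min\{\alpha',\|\mathbf d\|^2/\phi''(0)\}$. If $\phi''(0)\le0$, this formula gives no positive step, and we start from $\alpha'$ instead. The step is multiplied by $\rho$ until

$$\phi'(\alpha)>-\gamma_2\|\mathbf d\|^2. \tag{3.1}$$

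If it first falls below a fixed positive threshold, it is instead repeatedly replaced by $\min\{\alpha/\rho,\alpha'\}$ until (3.1) holds. The accepted step $\alpha_k$ defines $\boldsymbol\theta^{(k+1)}=\boldsymbol\theta^{(k)}+\alpha_k\mathbf d$. We omit the stopping tolerance.

**Theorem 3.1** (cf. [8, Theorem 4.1]). *Every line search above terminates. From any initial point, the iteration either reaches a stationary point or satisfies $\nabla E(\boldsymbol\theta^{(k)})\to\mathbf 0$.*

*Proof.* We use the Wolfe–Zoutendijk argument [10, Section 3.2]. Since $\phi$ reaches the line from below, $\phi'(\alpha')\ge-\gamma_1\|\mathbf d\|^2$. Hence $\alpha'$ satisfies (3.1), and the search ends with $0<\alpha_k\le\alpha'$. By (3.1),

$$(1-\gamma_2)\|\mathbf d\|^2<\phi'(\alpha_k)-\phi'(0)\le\Lambda\alpha_k\|\mathbf d\|^2.$$

Therefore

$$E(\boldsymbol\theta^{(k)})-E(\boldsymbol\theta^{(k+1)})\ge\gamma_1\alpha_k\|\mathbf d\|^2\ge\frac{\gamma_1(1-\gamma_2)}{\Lambda}\|\nabla E(\boldsymbol\theta^{(k)})\|^2.$$

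The left sides have a finite sum because $E$ is bounded. ∎

## 4. Existence of a local minimizer with distinct angles.

We need one form of the discrete maximum principle.

**Lemma 4.1.** *Let $(L\mathbf u)_{\mathtt I}=\mathbf 0$ and $u_v>0$. Then $v$ is joined to a boundary vertex by a path, possibly of length zero, on whose vertices $\mathbf u$ is positive. The same holds with both signs reversed.*

*Proof.* Let $U$ be the set of vertices that can be reached from $v$ by such paths, and suppose that $U\subseteq\mathtt I$. Let $m>0$ be the maximum of $\mathbf u$ on $U$. At a vertex of $U$ with value $m$, all neighbors have values at most $m$, and their weighted average is $m$. They therefore all have value $m$ and belong to $U$. Since $\mathcal M$ is connected, $U$ contains every vertex, a contradiction. For the reversed signs, use $-\mathbf u$. ∎

In particular, nonnegative boundary values have a nonnegative harmonic extension. Applying (2.2) to the coordinate vectors shows that $A_{ij}\le0$ for $i\ne j$.

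**Theorem 4.2.** *Assume (2.1), and let $\beta\ge0$. Every nontrivial local minimizer of (2.4) has distinct angles.*

*Proof.* Suppose that some gap is zero. Start the numbering at the beginning of a maximal run of coincident vertices. Since the minimizer is nontrivial, this gives

$$0=\theta_1=\dots=\theta_b<\theta_{b+1}\le\dots\le\theta_n<2\pi,\qquad 2\le b<n.$$

Let $\mathbf u$ be the harmonic extension of $\sin\boldsymbol\theta$, so that $u_1=u_b=0$. We may decrease $\theta_1$ or increase $\theta_b$ slightly. Hence $\partial E_C/\partial\theta_1\le0\le\partial E_C/\partial\theta_b$. By (2.5) and (2.2), these inequalities read

$$\sum_{v\sim1}c_{1v}u_v\ge\frac\beta2(1-\cos x_n),\qquad\sum_{v\sim b}c_{bv}u_v\le-\frac\beta2(1-\cos x_b). \tag{4.1}$$

Suppose first that $\beta>0$. Since $0<x_b,x_n<2\pi$, we conclude that

$$\text{vertex }1\text{ has a neighbor with }u>0,\text{ and vertex }b\text{ has a neighbor with }u<0. \tag{4.2}$$

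By Lemma 4.1, there is a path $P$ from $1$ to a boundary vertex $k$ on which $\mathbf u$ is positive except at $1$. There is likewise a path $Q$ from $b$ to a boundary vertex $\ell$ on which $\mathbf u$ is negative except at $b$. The signs show that $P$ and $Q$ are disjoint.

On the other hand, $\sin\theta_k>0>\sin\theta_\ell$ gives $0<\theta_k<\pi<\theta_\ell$, and so

$$1<b<k<\ell\le n.$$

The endpoints of $P$ and $Q$ thus alternate around the boundary of the disk $\mathcal M$. By the Jordan curve theorem, the two paths meet. This is a contradiction.

It remains to obtain (4.2) when $\beta=0$. In this case every gap is less than $\pi$. Otherwise, a suitable numbering puts all the angles in $[0,\pi]$. Then (2.3), together with $A_{ij}\le0$ and $D(\boldsymbol\theta)>0$, gives $D(t\boldsymbol\theta)<D(\boldsymbol\theta)$ for $0\le t<1$, contrary to local minimality. Consequently, the neighbor $n$ of $1$ has $u_n=-\sin x_n<0$, and the neighbor $b+1$ of $b$ has $u_{b+1}=\sin x_b>0$. Now (4.1) again implies (4.2), and the same contradiction follows. ∎

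It now suffices to find any nontrivial local minimizer. We use the estimate

$$|S|\le\kappa D^{3/2}\quad\text{on }K,\qquad\kappa=2(n-2)\lambda^{-3/2}, \tag{4.3}$$

where $\lambda$ is the smallest positive eigenvalue of $A$. To verify it, let $r$ be the diameter of $\{z_1,\dots,z_n\}$, and let $\mu$ be the mean of the $z_j$. Then

$$D\ge\frac\lambda2\sum_j|z_j-\mu|^2\ge\frac{\lambda r^2}4.$$

The polygon splits into $n-2$ possibly degenerate triangles inscribed in the unit circle. The area of each is a quarter of the product of its sides, so $|S|\le(n-2)r^3/4$. The two bounds give (4.3).

**Theorem 4.3.** *Assume (2.1). There are numbers $0<\hat\beta<\beta_0$ with the following properties.*

(i) *The minimum value of (2.4) is zero for $0\le\beta\le\beta_0$ and negative for $\beta>\beta_0$.*

(ii) *For every $\beta>\hat\beta$, problem (2.4) has a local minimizer with distinct angles. For $\beta\ge\beta_0$, it can be chosen to be a global minimizer.*

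*Proof.* By (4.3), the ratio $S/D$ extends continuously to $K$ with value zero at the trivial points. It is positive at the regular polygon. It therefore attains a positive maximum, which we call $1/\beta_0$, at a nontrivial point $\boldsymbol\theta^*$. Put $S^*=S(\boldsymbol\theta^*)>0$. Then $\beta_0S\le D$ on $K$, and

$$E_C(\boldsymbol\theta^*;\beta)=(\beta_0-\beta)S^*. \tag{4.4}$$

Since trivial points have energy zero, (i) follows. For $\beta>\beta_0$, every global minimizer is nontrivial. For $\beta=\beta_0$, the point $\boldsymbol\theta^*$ is a nontrivial global minimizer.

Choose $0<\delta<D(\boldsymbol\theta^*)$ with $\beta_0\kappa\sqrt\delta\le\frac12$, and set

$$\hat\beta=\beta_0-\frac{\delta}{2S^*}.$$

This number is positive because $\delta<\beta_0S^*$. Let $\hat\beta<\beta<\beta_0$. By (4.3), we have $E_C\ge\delta/2$ wherever $D=\delta$. By (4.4), we have $E_C(\boldsymbol\theta^*;\beta)<\delta/2$. A minimizer of $E_C$ on the compact set $\{\boldsymbol\theta\in K\mid D\ge\delta\}$ therefore satisfies $D>\delta$, so it is a nontrivial local minimizer on $K$.

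In each case, Theorem 4.2 shows that the angles are distinct. ∎

**Remark 4.4.** The statement of [8, Theorem 5.6] asks only for some threshold $\hat\beta$; the inequality $\hat\beta<\beta_0$ comes from its proof. The bare statement holds for *any* symmetric matrix $A$, with $D$ defined by the quadratic form in (2.3). In particular, it survives obtuse angles opposite boundary edges.

Let $M$ be the maximum of $S$ on $K$, and let $m$ be its maximum over the points with a zero gap. Trivial points have $S=0<M$. At a nontrivial point with a zero gap, some other gap $x$ lies in $(0,2\pi)$. Replacing the two gaps $0,x$ by $x/2,x/2$ increases $S$ by $\sin\frac x2\,(1-\cos\frac x2)>0$. Hence $m<M$. If $\beta(M-m)>\max_KD-\min_KD$, then every point with a zero gap satisfies

$$E_C\ge\min_KD-\beta m>\max_KD-\beta M\ge\min_KE_C.$$

Thus every global minimizer has distinct angles. This argument says nothing about other local minimizers or about $\beta$ near $\beta_0$.

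## 5. Comparison with the earlier proof.

Theorem 4.2 is [8, Theorem 5.5] with Assumption 5.3 removed. Theorem 4.3 is [8, Theorem 5.6] with the same assumption removed, and it includes the range below $\beta_0$ reached in the original proof.

The argument of [8] works with the entries of $A$. It begins with a configuration having exactly one coincident pair and considers all cyclic shifts of its angle vector. It then offsets the motion of one vertex by the motion of a second. Assumption 5.3 is there to supply a suitable second vertex, in one of three ways.

The proof of Theorem 4.2 returns from $A$ to the mesh. It moves one vertex at a time and uses only the two inequalities (4.1). Any number of coincident vertices is allowed. It also avoids comparing energies at cyclically shifted angle vectors with $A$ held fixed, which need not be equal unless $A$ is circulant. In the existence proof, the single bound (4.3) replaces the expansion at the trivial state in [8, Lemma 5.1].

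## 6. Concluding remarks.

On a triangulated disk with positive edge weights, a local minimizer of the CEM problem either collapses the whole boundary to a point or keeps all the boundary vertices apart. In the second case, the boundary is mapped homeomorphically onto the boundary of a convex polygon having every $z_j$ as a corner. Floater's theorem [3] states that a piecewise linear map with such boundary values is injective if each interior vertex is sent to a convex combination, with positive coefficients, of the images of its neighbors. The entire parameterization is then one-to-one.

As in [8], Theorem 4.3 covers the conformal value $\beta=1$ only when $\hat\beta<1$, and Theorem 3.1 does not assert that the iterates stay ordered or avoid collapse. Theorem 4.2 applies at $\beta=1$ to every nontrivial local minimizer that exists.
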